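# Reward Balancing and the Round Complexity of Federated MDP Solving

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what each round of communication is worth when several workers learn a discounted Markov Decision Process (MDP) together. Let $H$ be the effective horizon. Each of $K$ workers draws $N$ samples per action and uploads $B$ words per action in each of $R$ rounds. For every fixed $R$, the minimax policy error on large MDPs is, up to logarithmic factors,
$$
H\left[\rho(KN)+\rho(N)\,\rho(N+KB)^R\right],\qquad \rho(M)=\min\{1,\sqrt{H/M}\}.
$$
The upper bound is attained by a reward balancing algorithm. The lower bound holds for arbitrary interactive protocols. With messages the size of a $Q$-table, three rounds are necessary and sufficient for minimax-optimal linear speedup at constant accuracy, where earlier algorithms use $\tilde O(H)$ rounds. At accuracy $H^\nu$ the exact number of rounds is $1+\lceil 2/(1-2\nu)\rceil$ if $\nu<1/2$, and polynomially many rounds are necessary if $1/2<\nu<1$.

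## 1 INTRODUCTION

The statistical cost of solving a *Markov Decision Process (MDP)* from samples is well understood. With discount factor $\gamma$ and effective horizon $H=1/(1-\gamma)$, an $\epsilon$-optimal policy requires $\tilde\Theta(H^3/\epsilon^2)$ samples of each action (Azar et al., 2013; Sidford et al., 2018; Agarwal et al., 2020; Li et al., 2024). In *federated* reinforcement learning this work is shared by $K$ workers, and the goal is a *linear speedup*, in which each worker draws a $1/K$ fraction of the samples. The communication needed for this is less well understood. The known sample-optimal algorithms synchronize about $H$ times, and the matching lower bound covers only variants of $Q$-learning.

In this paper we find the trade-off between rounds, message size and samples over all protocols. We start from the normal form of an MDP introduced by Mustafin et al. (2025). We define a distance to the normal form, show that a round of communication can shrink it by an explicit factor, and prove that no protocol achieves a better factor.

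### 1.1 Related work

Mustafin et al. (2025) solve an MDP by applying advantage-preserving transformations to its rewards. These transformations are the potential-based shaping maps of Ng et al. (1999). Their stochastic Safe Reward Balancing (RB-S) algorithm has a linear speedup, with $\tilde O(H^4/\epsilon^2)$ samples per action in total and $\tilde O(H)$ rounds. Baroncini et al. (2026) study the algebraic and control-theoretic structure of such methods.

Federated $Q$-learning was analyzed by Khodadadian et al. (2022) and Woo et al. (2023). The work closest to ours is Salgia and Chi (2024), surveyed in Chen et al. (2026). It attains $\tilde O(H^3/\epsilon^2)$ samples with $\tilde O(H)$ rounds. It also shows that $\tilde\Omega(H)$ rounds are needed by algorithms that alternate local $Q$-learning steps with averaging. Our algorithm is outside that class. Recent extensions treat adversarial workers (Maity and Mitra, 2026) and average rewards (Jiao et al., 2026). For policy evaluation, which is a linear problem, one round gives a linear speedup (Liu and Olshevsky, 2023; Tian et al., 2024).

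Our upper bound uses the total variance argument of Azar et al. (2013), the leave-one-out device of Agarwal et al. (2020), and the exponential Bellman operator of Howard and Matheson (1972). Correcting a cheap model with an accurate pooled residual is the idea behind variance reduction (Sidford et al., 2018) and statistical preconditioning (Shamir et al., 2014; Jordan et al., 2019). Our lower bound combines pointer chasing (Nisan and Wigderson, 1993) with the hide-and-seek and data processing arguments of Shamir (2014) and Braverman et al. (2016).

### 1.2 Main Contributions

- We give an algorithm, *Federated Reward Balancing*, that attains the error stated in the abstract (Theorem 4.2). It rests on the fact that the distance to the normal form is convex on each affine equivalence class, so independently balanced rewards can be averaged.
- We prove a matching lower bound for every fixed number of rounds, with no restriction on what the workers compute or send (Theorem 5.3). To our knowledge, this is the first tight multi-round lower bound for arbitrary protocols in this setting.
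- We obtain the exact number of rounds needed for optimal linear speedup at every accuracy $\epsilon=H^\nu$ with $\nu<1/2$. We also show that there is a phase transition at $\epsilon=\sqrt H$, above which polynomially many rounds are needed (Theorem 5.4 and Corollary 5.6).

The table lists the total number of samples per action that suffices for every $K$. It assumes $\epsilon\le1$ and messages the size of a $Q$-table, and it omits logarithmic factors.

| Algorithm | Rounds | Total samples per action |
|---|---|---|
| Mustafin et al. (2025) | $H$ | $H^4/\epsilon^2$ |
| Salgia and Chi (2024), for $Q$-values | $H$ | $H^3/\epsilon^2$ |
| This paper (tight) | 1 | $H^4/\epsilon^2$ |
| This paper (tight) | 2 | $H^3/\epsilon^2+H^{10/3}/\epsilon^{4/3}$ |
| This paper (tight) | 3 | $H^3/\epsilon^2$ |

## 2 Basic MDP setting

An MDP has $n$ states and $m$ actions. As in Mustafin et al. (2025), each action $a$ belongs to one state $\mathrm{st}(a)$, so $m$ counts state-action pairs. The rewards $r\in[0,1]^m$ are known, the next-state distributions $P_a$ are unknown, and $H\ge2$.

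Policies are deterministic and stationary. For any reward vector $x\in\mathbb R^m$ we write
$$
V^\pi_x=(I-\gamma P_\pi)^{-1}x_\pi,\qquad V^*_x=\max_\pi V^\pi_x .
$$
A policy is $\epsilon$-optimal for $x$ if $V_x^\pi\ge V_x^*-\epsilon$ in every state. If $x$ is not mentioned, it is $r$. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. The letter $C$ denotes absolute constants that may change from line to line.

Each of $K$ workers holds $N$ independent samples from every $P_a$. A **protocol** runs for $R$ rounds. In each round, all workers simultaneously upload at most $mB$ words to a server, and the server broadcasts a reply. A word has $\lceil4\log_2(2mHKN)\rceil$ bits. After the last round, worker 1 outputs a policy. Computation and randomization are unrestricted.

The **minimax error** $\epsilon_R$ is the infimum of all $\epsilon$ for which some protocol returns an $\epsilon$-optimal policy with probability at least $2/3$ on every MDP with $m$ actions. For a failure probability $\tau$, which is $1/3$ unless stated otherwise, we put
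$$
L=2\log\frac{4mHKN}{\tau},\qquad \Phi=C_0(R+1)^3L^2,\qquad \rho(M)=\min\{1,\sqrt{H/M}\},
$$
where $C_0$ is a sufficiently large absolute constant.

**Note.** Our lower bounds allow broadcasts of unlimited length, and they also apply if the server must produce the output. Our algorithm broadcasts $O(m)$ words per round.

## 3 GEOMETRY OF NEARLY NORMAL MDPS

For $U\in\mathbb R^n$ define $\nabla U\in\mathbb R^m$ by
$$
\nabla U(a)=\gamma P_aU-U(\mathrm{st}(a)).
$$
The map $x\mapsto x+\nabla U$ is the transformation $\mathcal L^{-U}$ of Mustafin et al. (2025). Since $(\nabla U)_\pi=-(I-\gamma P_\pi)U$,
$$
V^\pi_{x+\nabla U}=V^\pi_x-U\quad\text{for every }\pi. \tag{1}
$$
Hence all members of the *affine equivalence class* $\{x+\nabla U\}$ have the same $\epsilon$-optimal policies. A reward vector is *normal* if its optimal values are zero. Equivalently, the largest reward in each state is zero.

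### 3.1 Distance to the normal form

Sampling errors can be large on single actions and still have a small sum along trajectories. We therefore measure reward vectors by what a policy can accumulate.

**Definition 3.1.** Let $\|x\|_*=\max_\pi\|V^\pi_{|x|}\|_\infty$. The **imbalance** of $x$ is
$$
\mathrm{imb}(x)=\max\left\{\|x_+\|_*,\ \|(V_x^*)_-\|_\infty\right\}.
$$

The function $\|\cdot\|_*$ is a norm, it is monotone in $|x|$, and $\|\mathbf 1\|_*=H$. The imbalance vanishes exactly on normal rewards, and $\mathrm{imb}(r)\le H$.

**Proposition 3.2.** *For all $x,z\in\mathbb R^m$:*

1. $\|V^*_x\|_\infty\le \mathrm{imb}(x)$;
2. $\mathrm{imb}(x+z)\le \mathrm{imb}(x)+\|z\|_*$;
3. *the function $U\mapsto \mathrm{imb}(x+\nabla U)$ is convex.*

*Proof.* The first claim follows from $V_x^*\le\|x_+\|_*$. The second follows from $(x+z)_+\le x_++|z|$ and $|V^\pi_z|\le\|z\|_*$. For the third, $\|(x+\nabla U)_+\|_*$ is a monotone norm of a vector of nonnegative convex functions. By (1), the other term is $\|(V_x^*-U)_-\|_\infty$, which is also convex. ∎

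The third claim is the reason to average rewards. An average of locally optimized $Q$-tables keeps the bias caused by maximization. An average of locally balanced rewards stays in the original equivalence class, up to mean-zero noise, and it stays nearly normal.

### 3.2 Variance of a transformation

Let $\sigma^2_U(a)$ be the variance of $U(s')$ for $s'\sim P_a$. It determines how hard it is to apply $\nabla U$ from samples.

**Lemma 3.3.** *If $\|U\|_\infty\le\beta$, then for every policy $\pi$ and either choice of sign,*
$$
\|V^\pi_{\sigma_U^2}\|_\infty\le4\beta\left(\beta+2\|V^\pi_{(\nabla U)_\pm}\|_\infty\right).
$$

*Proof.* For an action $a$ in state $s$,
$$
\gamma\sigma_U^2(a)\le\gamma P_aU^2-(\gamma P_aU)^2=\nabla(U^2)(a)+U(s)^2-(\gamma P_aU)^2\le\nabla(U^2)(a)+2\beta|\nabla U(a)|.
$$
By (1), $V^\pi_{\nabla(U^2)}=-U^2\le0$. Also $|\nabla U|=2(\nabla U)_\pm\mp\nabla U$ and $\|V^\pi_{\nabla U}\|_\infty\le\beta$. The claim follows because $\gamma\ge1/2$. ∎

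## 4 FEDERATED REWARD BALANCING ALGORITHM

We first describe how one machine reduces the imbalance. It computes an optimistic fixed point, so the transformed rewards are nonpositive, as they are in RB-S.

> **Algorithm 1: Balance$(x,\alpha)$**
>
> **Input:** rewards $x$, a bound $\alpha>0$, and empirical distributions $\hat P_a$ of $M$ samples per action.
>
> **Initialize** $\theta=\sqrt{HL/M}$, $\lambda=\theta/\alpha$ and $u=\alpha\theta/H$.
>
> **If** $\theta\ge1/250$, output $\Delta=0$ and any policy.
>
> **Else** let $\Psi_a(U)=\lambda^{-1}\log\hat P_ae^{\lambda U}$. Output the fixed point $\Delta$ of
> $$(\mathcal TU)(s)=\mathrm{clip}_{[-2\alpha,2\alpha]}\ \max_{a:\,\mathrm{st}(a)=s}\big[x(a)+\gamma(\Psi_a(U)+16u)\big]$$
> and a policy $\pi$ that attains the maxima at $U=\Delta$.

Each $\Psi_a$ is monotone and commutes with adding constants, so $\mathcal T$ is a $\gamma$-contraction. Define
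$$
q(M)=\min\{1,250\sqrt{HL/M}\}.
$$

**Lemma 4.1.** *Suppose that $\mathrm{imb}(x)\le\alpha$ and that the samples are independent of $x$. With probability at least $1-10mH\sqrt M e^{-L}$,*
$$
\mathrm{imb}(x+\nabla\Delta)\le q(M)\,\alpha,
$$
*and, if $q(M)<1$, the policy $\pi$ is $q(M)\alpha$-optimal for $x$.*

*Proof.* See Appendix A.1. ∎

The guarantee is relative: the number of samples needed to shrink the imbalance by a given factor does not depend on how small the imbalance already is. A small sample can therefore choose the transformation, and the pooled sample is needed only to apply it.

Assume $N\ge2R+1$ and $B\ge2$. Each worker splits its data into $2R+1$ batches of $N'=\lfloor N/(2R+1)\rfloor$ samples per action. Put
$$
B'=\min\{B-1,N'\},\qquad M_0=N',\qquad M_t=\max\{N',KB'\}\ \ (t\ge1),\qquad \zeta=32H\sqrt{\frac{HL}{KN'}}.
$$

> **Algorithm 2: Federated Reward Balancing**
>
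> **Initialize** $x_0=r$ and $\alpha_0=H$. If $R\zeta>H/2$, output any policy.
>
> **For** $t=0,\dots,R$:
>
> - Each worker $k$ obtains $(\Delta_k,\pi_k)=\mathrm{Balance}(x_t,\alpha_t)$. If $M_t=N'$, it computes this pair on a fresh batch. Otherwise the server computes one pair from the raw samples it has just received, and includes that pair in its broadcast.
> - If $t=R$, output $\pi_1$.
> - *Round $t+1$.* Using a fresh batch with empirical distributions $\hat P^k_a$, worker $k$ uploads $y_k(a)=\gamma\hat P^k_a\Delta_k-\Delta_k(\mathrm{st}(a))$ for all $a$. If $KB'>N'$, it also uploads $B'$ raw samples per action from another fresh batch.
> - The server broadcasts $\bar y=\frac1K\sum_ky_k$. Everyone sets $x_{t+1}=x_t+\bar y$ and $\alpha_{t+1}=q(M_t)\alpha_t+\zeta$.

The uploads $y_k$ and any broadcast $\Delta$ are rounded to multiples of $1/(KN)$. The reward update has the same form as in stochastic RB-S, with the vector of maximal rewards replaced by the output of Balance.

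**Theorem 4.2.** *Let $N\ge2R+1$ and $B\ge2$. With probability at least $1-\tau$, Algorithm 2 outputs an $\epsilon$-optimal policy with*
$$
\epsilon= H\left[\Phi\,\rho(KN)+\Phi^{R+1}\rho(N)\,\rho(N+KB)^R\right].
$$

*Proof.* See Appendix A.2. ∎

The first term is the error of a learner that holds all the data. In the second term, $H\rho(N)$ is the error of one isolated worker, and each round multiplies it by $\rho(N+KB)$.

## 5 LOWER BOUNDS FOR ARBITRARY PROTOCOLS

### 5.1 Chained MDPs

We construct MDPs in which normalizing one level reveals which statistic of the next level matters. The construction uses:

- integers $d\le X$ and $w$;
- sets $\mathcal X_1,\dots,\mathcal X_d\subset[X]$, each of size $p_0X$;
- for each $\ell\in\{0,\dots,R\}$ and $i\in[d]$, a distribution $P^{\ell,i}$ on $[X]$ with $P^{\ell,i}(\mathcal X_i)=p_{1,\ell}>p_0$.

The **secret** consists of independent uniform pairs $(I_\ell,J_\ell)\in[d]\times[w]$ for $\ell=0,\dots,R$. We fix $I_{-1}=1$. Put
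$$
\omega=\gamma^{-2}-1\in[2/H,\,6/H],\qquad f(p)=\frac{p}{p+\omega}.
$$
Starting from $v_{-1}=0$ and $g_{-1}=H$, define
$$
v_\ell=v_{\ell-1}+f(p_0)\,g_{\ell-1},\qquad g_\ell=\big(f(p_{1,\ell})-f(p_0)\big)\,g_{\ell-1}. \tag{2}
$$
These numbers are nonnegative, do not depend on the secret, and satisfy $v_\ell+g_\ell\le H$.

Level $-1$ has absorbing states $s_{-1,i}$, $i\in[d]$, with reward $\mathbb 1\{i=1\}$. Level $\ell\ge0$ has states $s_{\ell,i}$, $i\in[d]$. Each of these owns $X$ further states, its *doors*, indexed by $y\in[X]$. The actions of level $\ell$ are as follows.

- State $s_{\ell,i}$ has $w$ actions, called *arms*. Each arm leads to a uniformly random door of $s_{\ell,i}$. The only exception is arm $J_\ell$ of $s_{\ell,I_\ell}$. This is the *special arm*, and its door has law $P^{\ell,I_{\ell-1}}$.
- Door $y$ of $s_{\ell,i}$ has an action *wait*, which returns to $s_{\ell,i}$. For every $i'$ with $y\in\mathcal X_{i'}$, it also has an *exit* to $s_{\ell-1,i'}$.
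- Every action of level $\ell$ has reward $(1-\gamma)v_{\ell-1}\in[0,1]$.

**Proposition 5.1.** *For all $\ell$ and $i$, $V^*(s_{\ell,i})=v_\ell+g_\ell\mathbb 1\{i=I_\ell\}$. If $\epsilon<g_R$, every $\epsilon$-optimal policy chooses arm $J_R$ in state $s_{R,I_R}$.*

*Proof.* We use induction on $\ell$; the case $\ell=-1$ is immediate. Subtract $v_{\ell-1}$ from all values. What remains at level $\ell$ is a problem with zero rewards, terminal payoff $g_{\ell-1}$ at $s_{\ell-1,I_{\ell-1}}$, and terminal payoff zero at the other exits.

Suppose an arm hits $\mathcal X_{I_{\ell-1}}$ with probability $p$. Repeat this arm, take the paying exit when it is available, and wait otherwise. The value $e$ of this strategy solves
$$
e=\gamma^2\big(pg_{\ell-1}+(1-p)e\big),
$$
so $e=f(p)g_{\ell-1}$. Since $0\le e\le g_{\ell-1}$, the strategy with the largest available $p$ satisfies the optimality equations. This proves the formula.

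If the special arm of level $R$ is deleted, the optimal value of $s_{R,I_R}$ drops to $v_R$. This proves the second claim. ∎

### 5.2 Round elimination

Finding the special arm of level $\ell$ takes little communication once $I_{\ell-1}$ is public. Before that, each arm has $d$ statistics that might matter. The following problem isolates this difficulty.

In the **hidden chain problem**, each worker receives an array $Z=(Z_{\ell,c})$, where $\ell\in\{0,\dots,R\}$ and $c\in[d]^2\times[w]$. Under the reference law $Q$, the entries are i.i.d. with some law $\mu$. The secret selects the coordinates $c_\ell=(I_{\ell-1},I_\ell,J_\ell)$ and defines the densities
$$
W_0=1,\qquad W_{\ell+1}=W_\ell\cdot\big(1+\chi_\ell\,\psi_\ell(Z_{\ell,c_\ell})\big).
$$
Here $\psi_\ell\ge-1/2$ is a fixed function with mean zero under $\mu$, and $\chi_\ell\in\{0,1\}$ is a fixed function of $W_\ell$. Let $Q_\ell$ be the law with density $W_\ell$ with respect to $Q$.

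Given the secret, the $K$ inputs are independent with law $Q_{R+1}$. The workers exchange $R$ rounds of simultaneous public messages of $b$ bits each. Then worker 1 is told $I_R$ and must guess $J_R$.

**Lemma 5.2.** *Suppose that $1/2\le W_\ell\le\Gamma$ for all $\ell$, and that $|\psi_\ell|\le\eta$ for all $\ell\ge1$. Then every protocol guesses $J_R$ with probability at most*
$$
\frac{2\Gamma}{w}+\Gamma\eta\sqrt{\frac{32KR^5b}{d^2w}} .
$$

*Proof.* See Appendix A.3. ∎

We apply the lemma to two families of chained MDPs. In the first, the sets $\mathcal X_i$ come from Hadamard matrices and the special arms are only slightly biased.

**Theorem 5.3.** *For all $K,N,B\ge1$, $R\ge0$ and $m\ge C(R+1)(H+KN)^3$,*
$$
\epsilon_R\ge H\left[\Phi^{-1}\rho(KN)+\Phi^{-(R+1)}\rho(N)\,\rho(N+KB)^R\right].
$$

*Proof.* See Appendix A.4. ∎

Some assumption on the size of the MDP is unavoidable. If $n\le B$, a worker's whole empirical model fits in one message.

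The factor $\rho(N+KB)$ equals one when $N+KB\le H$. In this regime we use a second family, in which almost none of the gap is lost between levels.

**Theorem 5.4.** *Fix $c\in(0,1)$, let $H$ be sufficiently large, and let $m=\lceil H^4\rceil$. If $N+KB\le H^{1-c}$ and $R\le H^{c^2/100}$, then $\epsilon_R\ge H/2$.*

*Proof.* See Appendix A.5. ∎

### 5.3 The number of rounds needed for linear speedup

From now on $B\ge2$ is a constant, so a message has the size of a $Q$-table. Define
$$
S_R(\epsilon)=\frac{H^3}{\epsilon^2}+H^2\left(\frac H\epsilon\right)^{4/(R+1)}.
$$

**Corollary 5.5.** *Fix $R\ge1$. For every $K$, an $\epsilon$-optimal policy can be learned in $R$ rounds once $N\ge2R+1$ and $KN\ge4\Phi^4S_R(\epsilon)$.*

*Conversely, let $\epsilon=H^\nu$ with $\nu<1$ fixed, let $K=N$, and let $m$ be a sufficiently large fixed power of $H$. Then $KN=\tilde\Omega(S_R(\epsilon))$ is necessary as $H\to\infty$.*

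*Proof.* We have $N(N+KB)\ge KN$ and $N+KB\ge\sqrt{KN}$. Therefore
$$
\rho(N)\,\rho(N+KB)^R\le\big(H^2/(KN)\big)^{(R+1)/4}. \tag{3}
$$
Under the stated condition, each term in Theorem 4.2 is then at most $\epsilon/2$.

For the converse we may assume $KN\le S_R(\epsilon)$, so that Theorem 5.3 applies. If $K=N<H$, it gives $\epsilon_R=\tilde\Omega(H)$, which exceeds $\epsilon$. If $K=N\ge H$, then (3) is tight up to a constant, and the two terms of Theorem 5.3 give the two terms of $S_R$. ∎

Say that $R$ rounds give *optimal linear speedup* at accuracy $\epsilon$ if $N=\tilde O(1+H^3/(K\epsilon^2))$ suffices for all $K$ and $m$.

**Corollary 5.6.** *Let $\epsilon=H^\nu$ with $\nu<1$ fixed, and let $H\to\infty$.*

1. *If $\nu<1/2$, the least number of rounds that gives optimal linear speedup is*
$$1+\left\lceil\frac{2}{1-2\nu}\right\rceil .$$
*In particular, it is two for $\nu\le-1/2$ and three for $-1/2<\nu\le0$.*
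2. *If $\nu=1/2$, no constant number of rounds is enough.*
3. *If $\nu>1/2$, more than $H^{(\nu-1/2)^2/400}$ rounds are necessary.*

*Proof.* Under optimal linear speedup, some choice $K=N=\tilde O(H^{3/2}/\epsilon)$ suffices. By Corollary 5.5, a fixed $R\ge1$ therefore gives optimal linear speedup if and only if
$$
2+\frac{4(1-\nu)}{R+1}\le3-2\nu .
$$
This is equivalent to $R(1-2\nu)\ge3-2\nu$, which proves the first two claims. For the third, apply Theorem 5.4 to the same $K$ and $N$ with $c=(\nu-1/2)/2$. ∎

We can now compare with earlier work. Since $S_1(\epsilon)=\Theta(H^4/\epsilon^2)$, the sample bound that RB-S attains in $\tilde O(H)$ rounds is the optimal bound for a single round. For $\epsilon\le1$, the sample bound of Salgia and Chi (2024) is reached with three rounds in place of $\tilde O(H)$, and with $\tilde O(m)$ bits per worker in place of $\tilde O(mH)$.

## 6 CONCLUSION

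Up to logarithms, a round of communication moves an MDP toward its normal form by the factor $\rho(N+KB)$, and no protocol reduces the worst-case policy error faster. This determines the minimax error for every fixed number of rounds.

Several questions remain open. When $N+KB\le H^{1-c}$, we show that polynomially many rounds are needed, but we do not determine the exponent. Our lower bounds use the standard budget of $N$ samples per action and do not cover workers who move samples between actions. Finally, Algorithm 2 stores samples and may transmit a few of them, so limits on memory or privacy could change the trade-off.

## A THEOREM PROOFS

We use Bernstein's inequality in the following form. Take $M$ independent centered variables, bounded by $\beta$ in absolute value, with average variance $v$. With probability at least $1-2e^{-L}$, their mean is at most $\sqrt{2vL/M}+2\beta L/(3M)$ in absolute value.

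### A.1 Proof of Lemma 4.1

If $\theta\ge1/250$, there is nothing to prove. Assume $\theta<1/250$, and note that $u=L/(\lambda M)$ and $L/M=\theta^2/H$.

**Step 1: a fixed vector.** Fix an action $a$ and a vector $U$ with $\|U\|_\infty\le2\alpha$. For $s'\sim P_a$, let $Y=\lambda(U(s')-P_aU)$ and $v=\mathbb EY^2=\lambda^2\sigma_U^2(a)$. Since $|Y|\le1$,
$$
1+v/3\le\mathbb Ee^Y\le1+v,\qquad \mathrm{Var}(e^Y)\le3v .
$$
With probability at least $1-2e^{-L}$, the empirical mean of $e^Y$ differs from $\mathbb Ee^Y$ by at most
$$
\sqrt{6vL/M}+2L/M\le v/3+7L/M.
$$
It then lies in $[1-7L/M,\ 1+4v/3+7L/M]$. Taking logarithms and dividing by $\lambda$ gives
$$
-14u\le\Psi_a(U)-P_aU\le\tfrac43\lambda\sigma_U^2(a)+7u. \tag{4}
$$

**Step 2: the fixed point.** For a state $s$ and $y\in[-2\alpha,2\alpha]$, replace coordinate $s$ of $\mathcal T$ by the constant $y$. Call the resulting fixed point $U^{s,y}$. It is independent of the samples of the actions in $s$. By contraction,
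$$
\|U^{s,y}-U^{s,y'}\|_\infty\le|y-y'|,\qquad \Delta=U^{s,\Delta(s)}.
$$
Take a $u$-net of $[-2\alpha,2\alpha]$ with at most $4H/\theta+1\le5H\sqrt M$ points. Apply (4) to each action $a$ and each $U^{\mathrm{st}(a),y}$ with $y$ in the net. By a union bound, all these inequalities hold with the probability stated in the lemma.

For each $a$, one of these vectors $U$ satisfies $\|U-\Delta\|_\infty\le u$. Both $\Psi_a$ and $P_a$ are 1-Lipschitz, $\sigma_U^2\le2\sigma_\Delta^2+2u^2$, and $\lambda u=\theta^2/H$. Hence, for every $a$,
$$
0\le\Psi_a(\Delta)+16u-P_a\Delta\le e(a):=3\lambda\sigma^2_\Delta(a)+26u .
$$
The fixed point equation now yields
$$
\Delta(s)\ge\min\{2\alpha,\ x(a)+\gamma P_a\Delta\}\quad\text{for all $a$ in state $s$}, \tag{5}
$$
$$
\Delta(s)\le\max\{-2\alpha,\ x(a)+\gamma P_a\Delta+e(a)\}\quad\text{for }a=\pi(s). \tag{6}
$$

**Step 3: the accumulated error.** Let $\mathcal E=\|V_e^\pi\|_\infty$. Since $\gamma P_a\Delta\ge-2\alpha$, inequality (6) gives $(\nabla\Delta)_-\le x_++e$ on the actions of $\pi$. Lemma 3.3 with $\beta=2\alpha$ then gives
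$$
\|V^\pi_{\sigma_\Delta^2}\|_\infty\le32\alpha^2+16\alpha\mathcal E.
$$
It follows that $\mathcal E\le96\theta\alpha+48\theta\mathcal E+26\theta\alpha$. Therefore $\mathcal E\le250\theta\alpha<\alpha$.

**Step 4: removing the clipping.** By (6), $\Delta_+\le(x_++e)_\pi+\gamma P_\pi\Delta_+$. Thus $\Delta\le\alpha+\mathcal E<2\alpha$.

Now (5) gives $x+\nabla\Delta\le0$, so $\Delta\ge V_x^*\ge-\alpha$ by (1). The second alternative must therefore apply in (6), and we obtain
$$
V_x^*\le\Delta\le V_x^\pi+\mathcal E .
$$
So $\pi$ is $\mathcal E$-optimal for $x$. Together with $x+\nabla\Delta\le0$, this also gives $\mathrm{imb}(x+\nabla\Delta)\le\mathcal E$. ∎

### A.2 Proof of Theorem 4.2

We use the following notation:

- $q_0=q(M_0)$ and $q=q(M_1)$, so that $q\le q_0$;
- $\theta'=\sqrt{HL/(KN')}$, so that $\zeta=32H\theta'$.

We first prove that the error is at most
$$
Hq_0q^R+3R\zeta. \tag{7}
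$$
Every policy is $H$-optimal, so we may assume $R\zeta\le H/2$. Then $\alpha_t\le H+t\zeta\le3H/2$ and $\|\Delta_k\|_\infty\le3H$. In particular, every transmitted number fits in a word.

We show by induction that for some $U_t$ and $Z_t$,
$$
\mathrm{imb}(x_t)\le\alpha_t,\qquad x_t=r+\nabla U_t+Z_t,\qquad\|Z_t\|_*\le t\zeta. \tag{8}
$$
This holds for $t=0$. Assume that it holds for some $t<R$. The samples used by Balance are independent of $x_t$, so Lemma 4.1 gives
$$
\mathrm{imb}(x_t+\nabla\Delta_k)\le q(M_t)\alpha_t\quad\text{for all }k. \tag{9}
$$

**Variance of the update.** Let $U$ be either $U_t$ or $U_t+\Delta_k$. By Proposition 3.2,
$$
\mathrm{imb}(r+\nabla U)\le\alpha_t+t\zeta\le2H.
$$
Hence $\|V_r^*-U\|_\infty\le2H$, and so $\|U\|_\infty\le3H$. Because $r\ge0$, we also have $\|(\nabla U)_+\|_*\le\|(r+\nabla U)_+\|_*\le2H$. Lemma 3.3 gives $\|\sigma_U^2\|_*\le84H^2$.

Since $\sigma^2_{\Delta_k}\le2\sigma^2_{U_t+\Delta_k}+2\sigma^2_{U_t}$, the average $\bar\sigma^2=\frac1K\sum_k\sigma^2_{\Delta_k}$ satisfies $\|\bar\sigma^2\|_*\le336H^2$.

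**Noise of the update.** Let $\bar\Delta$ be the average of the $\Delta_k$, and write $x_{t+1}=x_t+\nabla\bar\Delta+z$. Condition on the vectors $\Delta_k$. Apart from rounding, $z(a)$ is the mean of $KN'$ independent centered variables bounded by $6H$. Rounding contributes at most $2/(KN)\le2\theta'$. Since $\theta'\le1$, Bernstein's inequality gives
$$
|z(a)|\le\theta'\sqrt{2\bar\sigma^2(a)/H}+4\theta'^2+2\theta'\le\theta'\left(\frac{\bar\sigma^2(a)}{24H}+18\right).
$$
Therefore $\|z\|_*\le(14+18)H\theta'=\zeta$.

By (9) and the convexity in Proposition 3.2, $\mathrm{imb}(x_{t+1})\le q(M_t)\alpha_t+\zeta=\alpha_{t+1}$. This proves (8) with $U_{t+1}=U_t+\bar\Delta$ and $Z_{t+1}=Z_t+z$.

**The output.** If $q(M_R)=1$, then $q_0q^R=1$ and (7) is trivial. Otherwise $\pi_1$ is $q(M_R)\alpha_R$-optimal for $x_R$, and
$$
q(M_R)\alpha_R\le Hq_0q^R+R\zeta.
$$
By (1) and (8), passing from $x_R$ to $r$ adds at most $2R\zeta$ to the error. This proves (7). The total failure probability is at most
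$$
\big(10(R+1)KmH\sqrt{KN}+2Rm\big)e^{-L}\le\tau.
$$

It remains to simplify (7). The theorem is trivial if $KN\le H$. Otherwise $3R\zeta\le\frac12\Phi H\rho(KN)$ and $q_0\le\Phi\rho(N)$, which settles the case $R=0$. For $R\ge1$ there are two cases.

- If $B'=B-1$, then $M_1\ge(N+KB)/(C(R+1))$, so $q\le\Phi\rho(N+KB)$.
- If $B'=N'$, then $M_1=KN'$, so $q_0q^R\le q\le\frac12\Phi\rho(KN)$.

In both cases (7) implies the theorem. ∎

### A.3 Proof of Lemma 5.2

By fixing its randomness, we may assume that the protocol is deterministic. We use the following notation.

- $\Pi_t$ is the transcript of the first $t$ rounds.
- $A_k(\Pi_t)$ is the set of inputs of worker $k$ that are consistent with its messages in $\Pi_t$.
- $h$ is the Hellinger distance, $h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. It is a metric, it bounds the total variation distance, and it does not increase under measurable maps. Its square is subadditive over products and is at most the chi-square divergence.

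The bounds on $W_\ell$ imply that for every set $A$ with $Q(A)>0$,
$$
Q_\ell(\cdot\mid A)\le2\Gamma\,Q(\cdot\mid A). \tag{10}
$$

**Step 1: an ideal transcript.** Given the secret and $\Pi_{t-1}$, the inputs are independent with laws $Q_{R+1}(\cdot\mid A_k(\Pi_{t-1}))$. The real messages of round $t$ can therefore be generated by drawing new inputs from these laws and applying the workers' message functions.

The *ideal* process is defined in the same way, except that round $t$ uses $Q_t(\cdot\mid A_k(\Pi_{t-1}))$. The law $Q_t$ depends only on the pairs $(I_\ell,J_\ell)$ with $\ell<t$. So in the ideal process:

- **(a)** $\Pi_t$ is independent of $(I_\ell,J_\ell)_{\ell\ge t}$;
- **(b)** for $\ell\ge t\ge1$, the coordinate $c_\ell$ is uniform on $[d]^2\times[w]$ and independent of $\Pi_{t-1}$.

In one round, $\log(1/Q(A_k))$ increases by $\log(1/Q(\text{message}\mid A_k))$. By (10), the expected increase is at most $2\Gamma$ times the entropy of a $b$-bit message. Hence
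$$
\mathbb E_{\rm ideal}\log\frac1{Q(A_k(\Pi_{t-1}))}\le2\Gamma(t-1)b. \tag{11}
$$

**Step 2: one level and one message.** Fix a set $A$, a $b$-bit function $F$ of the input, and a level $\ell\ge1$. Let $\mathcal F$ be the sigma-field generated by $\mathbb 1_A$, $F$ and the entries $Z_{<\ell}$ of the lower levels. Put
$$
\xi_c=\mathbb E_Q[\psi_\ell(Z_{\ell,c})\mid\mathcal F].
$$
These variables do not depend on the secret.

For a fixed secret, $W_\ell$ and $\chi_\ell$ are $\mathcal F$-measurable. On $\mathcal F$, the density of $Q_{\ell+1}(\cdot\mid A)$ with respect to $Q_\ell(\cdot\mid A)$ is therefore
$$
\frac{1+\chi_\ell\,\xi_{c_\ell}}{\mathbb E_{Q_\ell}[1+\chi_\ell\,\xi_{c_\ell}\mid A]} ,
$$
and the denominator is at least $1/2$.

Let $h_\ell$ be the Hellinger distance between the laws of $F$ under these two measures. Bounding $h_\ell^2$ by the chi-square divergence on $\mathcal F$ and using (10), we get
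$$
h_\ell^2\le4\,\mathbb E_{Q_\ell}[\xi_{c_\ell}^2\mid A]\le8\Gamma\,\mathbb E_Q[\xi_{c_\ell}^2\mid A]. \tag{12}
$$
The right side depends on the secret only through $c_\ell$.

**Step 3: summing over coordinates.** Let $A_y=A\cap\{F=y\}$. The relative entropy of $Q(\cdot\mid A_y)$ with respect to $Q$ is $\log(1/Q(A_y))$. Since $Q$ is a product measure, the chain rule gives
$$
\sum_c\mathbb E_Q\Big[\mathrm{KL}\big(\mathrm{law}_Q(Z_{\ell,c}\mid A_y,Z_{<\ell})\,\big\|\,\mu\big)\ \Big|\ A_y\Big]\le\log\frac1{Q(A_y)} .
$$
The function $\psi_\ell$ has mean zero under $\mu$ and is bounded by $\eta$. By Pinsker's inequality, on $A_y$ the value $\xi_c^2$ is at most $2\eta^2$ times the divergence inside the expectation. Averaging over $y$,
$$
\sum_c\mathbb E_Q[\xi_c^2\mid A]\le2\eta^2\left(\log\frac1{Q(A)}+b\right). \tag{13}
$$

**Step 4: comparing the transcripts.** Take $A=A_k(\Pi_{t-1})$, let $F$ be the message function of worker $k$ in round $t$, and let $\ell\ge t$. Combining (b) with (11)–(13) gives
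$$
\mathbb E_{\rm ideal}\,h_\ell^2\le\frac{32\Gamma^2\eta^2Rb}{d^2w}=:\beta .
$$
There are at most $R$ steps from $Q_t$ to $Q_{R+1}$. By the triangle and Cauchy–Schwarz inequalities, the real and ideal conditional laws of this message have expected squared distance at most $R^2\beta$.

The $K$ messages of a round are conditionally independent. So the expected total variation distance between the two conditional laws of round $t$ is at most $R\sqrt{K\beta}$. Coupling the processes round by round, the real and ideal joint laws of the secret and $\Pi_R$ are within total variation distance $R^2\sqrt{K\beta}$.

**Step 5: the guess.** Given the secret and $\Pi_R$, the success probability is the probability of a correct guess under $Q_{R+1}(\cdot\mid A_1(\Pi_R))$. This is a function of the secret and $\Pi_R$ with values in $[0,1]$. By (10), it is at most $2\Gamma$ times the same probability under $Q(\cdot\mid A_1(\Pi_R))$.

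By (a), in the ideal process $J_R$ is uniform and independent of $(\Pi_R,I_R)$. The ideal expectation of the success probability is therefore at most $2\Gamma/w$. Adding $R^2\sqrt{K\beta}$ proves the lemma. ∎

### A.4 Proof of Theorem 5.3

**Size of the instance.** A chained MDP has $(R+1)dw$ arms and at most $3(R+1)X^3$ other actions. If $m\ge6(R+1)X^3$, we take $w=\lfloor m/(2(R+1)d)\rfloor$ and add isolated absorbing states to reach exactly $m$ actions. Then $m\le4(R+1)dw$, and the message length $b\le CmBL$ satisfies
$$
\frac{b}{d^2w}\le\frac{C(R+1)BL}{d}. \tag{14}
$$
Only the arms have unknown transitions.

**Parameters.** Let $D$ be the least power of two with $D\ge\max\{2,N/H\}$. Then $D\le2/\rho(N)^2$. Put
$$
X=\lceil H\rceil D,\qquad d=\lceil H\rceil(D-1).
$$
We have $N\le X\le3\max\{H,N\}$ and $D/d\le2/H$. The assumption on $m$ gives $m\ge6(R+1)X^3$ and $w\ge16$.

Split $[X]$ into blocks of size $D$. In each block take the $D-1$ nonconstant rows of the Walsh–Hadamard matrix, extended by zero outside the block. This gives orthogonal vectors $\varphi_1,\dots,\varphi_d\in\{0,\pm1\}^X$, each with sum zero and squared norm $D$. Set
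$$
\mathcal X_i=\{y:\varphi_i(y)=1\},\qquad P^{\ell,i}(y)=\frac{1+\delta_\ell\varphi_i(y)}X,
$$
where
$$
\delta_0=\frac{72\rho(N)}{\Phi},\qquad\delta_\ell=\frac{72\rho(N+KB)}{\Phi}\quad(\ell\ge1).
$$
All $\delta_\ell$ are at most $1/2$. We have $p_0=1/(2\lceil H\rceil)\in[\frac1{3H},\frac1{2H}]$ and $p_{1,\ell}=(1+\delta_\ell)p_0$. Hence
$$
f(p_{1,\ell})-f(p_0)=\frac{\omega\,\delta_\ell\, p_0}{(p_0+\omega)(p_{1,\ell}+\omega)}\ge\frac{\delta_\ell\,p_0}{2\omega}\ge\frac{\delta_\ell}{36}.
$$
By (2),
$$
g_R\ge2H\,\Phi^{-(R+1)}\rho(N)\,\rho(N+KB)^R. \tag{15}
$$

We next show how a worker can simulate its MDP samples from an input of the hidden chain problem.

**From Gaussian vectors to samples.** Choose $\kappa_\ell$ so that $\Pr[\mathcal N(\kappa_\ell,1)>0]=(1+\delta_\ell)/2$. Then $\kappa_\ell\le2\delta_\ell$. For an arm of level $\ell$, let $\varphi=\varphi_{I_{\ell-1}}$ if the arm is special, and $\varphi=0$ otherwise.

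Suppose a worker has independent vectors $G^1,G^2,\dots$ with law $\mathcal N(\kappa_\ell\varphi,\mathrm{Id}_X)$. It repeatedly proposes a uniform door $y$, reads the first unused entry among $G^1(y),G^2(y),\dots$, and accepts $y$ if that entry is positive. Door $y$ is accepted with probability $(1+\delta_\ell\varphi(y))/2$. Each proposal therefore succeeds with probability $1/2$, and the accepted doors are i.i.d. samples of the arm.

Since $X\ge N$, Chernoff bounds show that, except with probability $1/(100mK)$, the first $C(N+L)$ proposals contain $N$ acceptances and propose no door more than $S$ times, where $S\le CL$. So the vectors $G^1,\dots,G^S$ suffice.

**From independent coordinates to Gaussian vectors.** The vectors $(\varphi_i,\dots,\varphi_i)/\sqrt{SD}$, $i\in[d]$, are orthonormal in $\mathbb R^{SX}$. For arm $j$ of $s_{\ell,i'}$, let $Z_{\ell,(i,i',j)}$ be the coordinate of $(G^1,\dots,G^S)$ along the $i$-th of them.

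These coordinates are independent standard Gaussians, except that $Z_{\ell,c_\ell}$ has mean $\vartheta_\ell=\kappa_\ell\sqrt{SD}$. The orthogonal component is an independent centered Gaussian whose law does not depend on the secret. A worker that holds $Z$ can therefore generate all the vectors $G$ with private randomness.

**Truncation.** Let $\mu=\mathcal N(0,1)$, let $\chi_\ell=1$, and define
$$
\psi_\ell(z)=\big(e^{\vartheta_\ell(z-\vartheta_\ell/2)}-1\big)\,\mathbb 1\{|z-\vartheta_\ell/2|\le C\sqrt L\}.
$$
By symmetry, the truncation interval has the same mass under $\mathcal N(0,1)$ and $\mathcal N(\vartheta_\ell,1)$. So $\psi_\ell$ has mean zero under $\mu$.

For large $C_0$,
$$
|\psi_\ell|\le C\delta_\ell L\sqrt D\le\frac1{2(R+1)} .
$$
Thus $1/2\le W_\ell\le2$ for all $\ell$. The law $(1+\psi_\ell)\mu$ agrees with $\mathcal N(\vartheta_\ell,1)$ on the truncation interval, so their total variation distance is at most $1/(100mK)$.

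**Conclusion.** From inputs of the hidden chain problem, the workers can simulate all their MDP samples with total variation error at most $0.02$. Suppose a protocol has error $\epsilon<g_R$ with probability at least $2/3$. By Proposition 5.1, the arm it chooses in $s_{R,I_R}$ is a correct guess of $J_R$ with probability more than $0.6$.

On the other hand, apply Lemma 5.2 with $\Gamma=2$ and $\eta=C\delta_1L\sqrt D$, and use (14). The success probability is at most
$$
\frac4w+C\sqrt{(R+1)^6L^3\,\delta_1^2\,\frac{KB}{H}}\le\frac14+\frac{C(R+1)^3L^{3/2}}{\Phi}\le\frac12 .
$$
This is a contradiction, so $\epsilon_R\ge g_R$.

Finally, a single worker with $KN$ samples per action can simulate any protocol without communication. Applying (15) with one worker, $KN$ samples and zero rounds gives $\epsilon_R\ge2H\rho(KN)/\Phi$. Averaging the two lower bounds proves the theorem. ∎

### A.5 Proof of Theorem 5.4

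Throughout, $c$ is fixed, $H$ is large, and $C_c$ denotes constants that depend only on $c$.

**Parameters.** Put
$$
T=R+1,\qquad d=X=\lceil4TH\rceil,\qquad\kappa=240T^2 .
$$
Let $\mathcal X_i=\{i\}$, and let $P^{\ell,i}(y)$ be proportional to $1+\kappa\mathbb 1\{y=i\}$. Since $T\le2H^{c^2/100}$, we have $m\ge6TX^3$. Choose $w$ as in Appendix A.4. Then $w\ge H^2$, and (14) holds.

Here $p_0=1/X$ and $p_{1,\ell}=(1+\kappa)/(X+\kappa)$. Therefore
$$
f(p_0)\le\frac{p_0}\omega\le\frac1{8T},\qquad1-f(p_{1,\ell})\le\omega\left(\frac X\kappa+1\right)\le\frac1{8T}+\frac6H .
$$
By (2), $g_R\ge H(1-\frac1{2T})^T\ge H/2$.

**From counts to samples.** Let $\lambda=2H^{1-c}/X$. Give a worker independent counts $Z_{\ell,(i,i',j)}$ with law $\mu=\mathrm{Poisson}(\lambda)$, except that the special coordinate of each level has mean $(1+\kappa)\lambda$.

For arm $j$ of $s_{\ell,i'}$, the worker lists each door $i$ exactly $Z_{\ell,(i,i',j)}$ times and shuffles the list. Given its length, this list is an i.i.d. sample of the arm. The length is Poisson with mean at least $2H^{1-c}\ge2N$. So it is less than $N$ with probability at most $\exp(-H^{1-c}/4)$. Summed over all arms and workers, this probability is $o(1)$.

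**Truncation.** Let $q=\lceil4/c\rceil\le5/c$ and $\eta=2(1+\kappa)^q$. Let $1+\psi_\ell(z)$ be the likelihood ratio of the statistic $\min\{z,q\}$ under $\mathrm{Poisson}((1+\kappa)\lambda)$ against $\mathrm{Poisson}(\lambda)$.

- For $z<q$, this ratio equals $(1+\kappa)^ze^{-\kappa\lambda}$.
- For $z\ge q$, it is a ratio of tail probabilities, and it lies in $[1,\,e^\lambda(1+\kappa)^q]$.

So $\psi_\ell$ has mean zero under $\mu$, and $e^{-\kappa\lambda}\le1+\psi_\ell\le\eta$.

The sum of a worker's $T$ special counts is Poisson with mean
$$
T(1+\kappa)\lambda\le121T^2H^{-c}\le H^{-c/2}.
$$
Take $\chi_\ell=\mathbb 1\{W_\ell\le\eta\}$. Then
$$
\tfrac12\le e^{-T\kappa\lambda}\le W_\ell\le\eta^2=:\Gamma .
$$
Whenever the sum of the special counts is less than $q$, every $\chi_\ell$ equals one and $W_{R+1}$ is the exact likelihood ratio of the Poisson input. The sum is at least $q$ with probability at most $H^{-cq/2}\le H^{-2}$. Since $K\le H$, replacing all the Poisson inputs by inputs with law $Q_{R+1}$ costs $o(1)$ in total variation.

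**Conclusion.** By Proposition 5.1, a protocol with error less than $H/2$ yields a correct guess of $J_R$ with probability at least $2/3-o(1)$.

On the other hand, $\eta\le C_cT^{10/c}\le C_cH^{c/10}$. By Lemma 5.2 and (14), the probability of a correct guess is at most
$$
\frac{2\eta^2}{w}+C\eta^3R^{5/2}\sqrt{\frac{KBL}{H}}\le o(1)+C_c\sqrt L\,H^{3c/10+c/40-c/2}=o(1).
$$
This contradiction shows that $\epsilon_R\ge H/2$. ∎
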